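# Shocks without Conjugate Points: the Limits of the Riccati Criterion

Claude

*Autonomous unpublished manuscript*

## Foreword

Caroff and Frankowska state that a complete Hamiltonian system has no shock if the matrix Riccati equation is solvable along every characteristic. We disprove this criterion by explicit smooth examples. It fails in the plane for time-dependent quadratic Hamiltonians whose concave part is arbitrarily small. For Hamiltonians depending on the costate alone, it holds exactly in dimensions one and two.

We then prove it in every dimension for complete Hamiltonians that are convex in the costate, with $C^2$ data and a terminal condition given by a cost function. No growth condition or strict convexity is needed. For Bolza problems with Lipschitz data and an attained Hamiltonian, the characteristics are then the unique global minimizers. Further examples show that neither completeness nor the gradient form of the terminal condition can be dropped.

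**Key Words:** Hamilton-Jacobi equation, characteristics, conjugate point, Riccati equation, shock, global injectivity, linking, value function.

**AMS Subject Classification:** 35F21, 35L67, 49K15, 49L20, 58E05

## 1 Introduction

The characteristics of the terminal value problem

$$-V_t+H(t,x,-V_x)=0,\qquad V(T,\cdot)=\varphi \tag{1}$$

on $[0,T]\times\mathbf R^n$ are the solutions of

$$x'=H_p(t,x,p),\qquad -p'=H_x(t,x,p) \tag{2}$$

with $p(T)=-\nabla\varphi(x(T))$. A *shock* occurs at time $t$ if two different characteristics have the same state at $t$. A characteristic has *no conjugate point* in $[t_0,T]$ if, along it, the equation

$$P'+H_{xp}P+PH_{px}+PH_{pp}P+H_{xx}=0,\qquad P(T)=-\varphi''(x(T)) \tag{3}$$

has a solution on $[t_0,T]$. Here $H_{px}=\partial_xH_p$, and $H_{xp}$ is its transpose. Unless stated otherwise we assume:

**A₁)** $\varphi\in C^2$, and $H$ is measurable in $t$ and $C^2$ in $(x,p)$. For each $R$, a function $\mu_R\in L^1(0,T)$ bounds $H$ and its first two derivatives in $(x,p)$ on $\{|x|,|p|\le R\}$.

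**A₂)** The system (2) is *complete*: its solution through any $(t,x,p)$ exists on $[0,T]$.

Corollary 2.5 of Caroff and Frankowska [4], which continues [3], asserts that there is no shock if no characteristic has a conjugate point. We call this the *Riccati criterion*. It is used in [4, Theorem 4.3] to obtain smoothness of the value function. (Statement numbers refer to the working paper.)

The hypothesis says that the maps $x(T)\mapsto x(t)$ are local diffeomorphisms. If they are proper, Hadamard's theorem makes them injective. Completeness does not make them proper, however, and the criterion is false as stated. So is the implication ii) ⟹ i) of [4, Theorem 2.4]. Under A₁) and A₂) we obtain the following picture.

| Class of Hamiltonians | The criterion holds throughout the class |
|---|---|
| $H_{pp}\ge-\varepsilon I$, for a given $\varepsilon>0$ | if and only if $n=1$ |
| $H=H(p)$ | if and only if $n\le2$ |
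| $H_{pp}\ge0$ | for every $n$ |

The last line follows from a local statement. Suppose that $H$ is convex in $p$, and that a characteristic without conjugate points is tied or beaten in cost by another one with the same initial state $x_0$. Then characteristics with conjugate points start arbitrarily close to $x_0$, although none need start at $x_0$ itself. The competing arc may also be any trajectory of a Lipschitz control system. This gives a sufficient condition for global optimality that does not presuppose the existence of optimal controls.

Several earlier results are close to ours. For $H=H(p)$ and $n=2$ the criterion follows at once from a theorem of Fernandes, Gutierrez and Rabanal [7]. Smyth and Xavier [11] found, in high dimension, noninjective maps whose Jacobian spectrum avoids a half-line. Meng's doubling of variables [9] turns these into high-dimensional counterexamples to the criterion (see the end of Section 2). Meng and Yang [10] recently found a noninjective polynomial gradient map with constant Jacobian in five variables. That concerns a single map, whereas we need a whole Hamiltonian evolution starting from the identity. Our examples attain the least possible dimensions.

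On the convex side, the mountain pass approach to injectivity is found in Katriel [8]. Arcostanzo, Arnaud, Bolle and Zavidovique [1, Proposition 1] use it for Tonelli Hamiltonians on the torus, where extremals of bounded action form a compact set. We assume nothing that provides such a bound: $H_{pp}$ may degenerate and the cost may be unbounded below. We therefore free the initial point and replace the mountain pass by a linking of dimension $n+1$. Struwe's monotonicity trick [12] bounds the initial costate, and completeness then gives compactness. The trick has been combined with Morse indices elsewhere, for instance in [2]. Our discrete action is of the broken-trajectory type used by Chaperon [6].

Section 2 contains the counterexamples and Section 3 the convex case. Section 4 treats the value function and shows where the convex result stops.

## 2 Solvable Riccati Equations with Shocks

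Let $(X_t(y),\Pi_t(y))$ be the characteristic with $x(T)=y$. As long as $DX_t$ is invertible, $D\Pi_t(DX_t)^{-1}$ solves (3). Conversely, as long as $P$ exists, $DX_t$ solves the linear equation $U'=(H_{px}+H_{pp}P)U$, and so is invertible. Hence:

- the characteristic ending at $y$ has no conjugate point in $[t_0,T]$ if and only if $\det DX_t(y)\ne0$ on $[t_0,T]$;
- there is a shock at time $t$ if and only if $X_t$ is not injective.

In particular the criterion holds for $n=1$. If $H$ is smooth and independent of $x$, the costate is constant and A₂) is automatic.

**Theorem 2.1 (Almost Convex Hamiltonians)** *Let $n\ge2$, $\varepsilon>0$ and $0<\delta<T$. There are a real analytic $\varphi$ and a $C^\infty$ diagonal matrix $Q(t)$, with $Q\ge-\varepsilon I$ on $[0,T]$ and $Q\ge0$ on $[\delta,T]$, such that for $H=\frac12\langle Q(t)p,p\rangle$ no characteristic has a conjugate point in $[0,T]$, while there is a shock at every $t<\delta$.*

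**Proof —** We may take $n=2$, since variables absent from $H$ and $\varphi$ can be added. Choose smooth functions $a\ge0$ and $0\le b\le\varepsilon$ such that

- $a=0$ on $[0,\delta]$ and $\int_0^Ta=1$;
- $b>0$ on $[0,\delta[$, $b=0$ on $[\delta,T]$ and $\int_0^Tb<1/8$.

Put $\alpha=\int_t^Ta$, $\beta=\int_t^Tb$ and

$$Q=\operatorname{diag}(a,-b),\qquad \varphi(y)=e^{y_1}-\tfrac12y_1^2-y_1y_2^4 .$$

Then

$$X_t(y)=\big((1-\alpha)y_1+\alpha(e^{y_1}-y_2^4),\ y_2+4\beta y_1y_2^3\big).$$

For $t\ge\delta$ we have $\beta=0$ and $\det DX_t=1-\alpha+\alpha e^{y_1}>0$. For $t<\delta$ we have $\alpha=1$ and

$$e^{-y_1}\det DX_t=1+12\beta y_1y_2^2+16\beta e^{-y_1}y_2^6 .$$

This is positive if $y_1\ge0$. If $y_1<0$, put $v=|y_1|y_2^2$ and use $e^{|y_1|}\ge|y_1|^3/4$. The expression is at least $1-12\beta v+4\beta v^3\ge1-8\beta>0$.

Finally, for $t<\delta$ the two points $(-1/(4\beta),\pm1)$ have the same image. □

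When $H=H(p)$, the characteristics are straight lines run at constant speed, and one more dimension is needed.

**Theorem 2.2 (Hamiltonians of the Costate Alone)**

*i) If $n\le2$ and $H=H(p)$, the Riccati criterion holds.*

*ii) If $n\ge3$, there are $H=H(p)$ of class $C^\infty$ and a real analytic $\varphi$ such that no characteristic has a conjugate point in $[0,T]$, while there is a shock at every $t<T$.*

**Proof of i) —** Let $n=2$. By [7], a differentiable map $\mathbf R^2\to\mathbf R^2$ is injective if, for some $\epsilon>0$, none of its Jacobian matrices has an eigenvalue in $[0,\epsilon[$. Since $X_t$ is affine in $t$, the hypothesis makes $(1-\lambda)I+\lambda DX_t$ invertible for $0\le\lambda\le1$. Thus $-DX_t$ has no eigenvalue in $[0,\infty[$, and $X_t$ is injective. □

For ii) it suffices to take $n=3$ and, after rescaling $H$, $T=1$. The example is invariant under the one-parameter affine group

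$$g_\theta(y)=\Big(y_1+\theta,\ \ y_2+\theta y_1+\tfrac{\theta^2}2,\ \ y_3+\theta y_2+\tfrac{\theta^2}2y_1+\tfrac{\theta^3}6\Big).$$

For $(\theta,\rho,w)\in\mathcal M=\mathbf R\times\,]0,\infty[\,\times\mathbf R$ and $0\le\tau\le1$, set

$$E=e^w,\quad q=\frac E\rho+\frac1E,\quad \alpha=\frac\rho q,\quad s=\frac{\tau-E}{\rho^2},\quad Z_\tau(\theta,\rho,w)=g_\theta(s,\alpha,w).$$

**Lemma 2.3** *Each $Z_\tau:\mathcal M\to\mathbf R^3$ is a local diffeomorphism. It is bijective for $\tau=0$, and is not injective for $0<\tau\le1$.*

**Proof —** The polynomials $I_1=y_2-y_1^2/2$ and $I_2=y_3-y_1y_2+y_1^3/3$ are invariant under $g_\theta$, and $(y_1,I_1,I_2)$ are global coordinates on $\mathbf R^3$. In these coordinates $Z_\tau=(\theta+s,f_\tau(\rho,w))$, where

$$f_\tau=\big(\alpha-\tfrac12s^2,\ w-\alpha s+\tfrac13s^3\big).$$

So it is enough to prove the three assertions for $f_\tau:\,]0,\infty[\,\times\mathbf R\to\mathbf R^2$.

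*The Jacobian.* From $dI_1\wedge dI_2=(d\alpha-s\,ds)\wedge(dw-\alpha\,ds)$ we get

$$\det Df_\tau=\alpha_\rho(1-\alpha s_w)+\alpha\alpha_ws_\rho-ss_\rho .$$

With $D=E+\rho/E$ we have $\alpha=\rho^2/D$ and

$$\alpha_\rho=\frac{\rho(2E+\rho/E)}{D^2},\quad \alpha_w=-\frac{\rho^2(E-\rho/E)}{D^2},\quad s_\rho=-\frac{2s}\rho,\quad s_w=-\frac E{\rho^2}.$$

Therefore

$$\frac{D^3}\rho\det Df_\tau=2E^2+2\tau E+6\rho+\frac{\rho^2}{E^2}+\frac{2(\tau-E)^2D^3}{\rho^6}-\frac{2\tau\rho}E .$$

The last term is absorbed by $6\rho$ if $E\ge\tau/3$, and by $\rho^2/E^2$ if $\rho\ge2\tau E$. Otherwise $E<\tau/3$ and $\rho<1$. Since $D\ge\rho/E$, the ratio of the fifth term to $2\tau\rho/E$ is then at least $4\tau/(9\rho^4E^2)\ge4/\tau>1$. Hence $\det Df_\tau>0$.

*The case $\tau=0$.* Put $r=-s=E/\rho^2$, so that $1/\alpha=r+1/(\rho E)$. For fixed $w$, the function $\rho\mapsto I_1=\alpha-r^2/2$ has positive derivative and maps $]0,\infty[$ onto $\mathbf R$. Thus $(I_1,w)\in\mathbf R^2$ are global coordinates.

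For fixed $I_1$, the function $I_2=w+\alpha r-r^3/3$ increases strictly with $w$, because the Jacobian is positive. Moreover $0<\alpha r<1$, and $r^2/2<1/r-I_1$ bounds $r$. So $I_2-w$ is bounded, and $I_2$ takes each real value exactly once.

*The case $\tau>0$.* Substitute $\rho=\epsilon\xi$ and $E=\tau-\epsilon^3\sigma\xi^2$, so that $s=\epsilon\sigma$. The map

$$(\xi,\sigma)\mapsto\big(\epsilon^{-2}I_1,\ \epsilon^{-3}(I_2-\log\tau)\big)$$

extends analytically to $\epsilon=0$, where it equals

$$\Big(\frac{\xi^2}\tau-\frac{\sigma^2}2,\ \frac{\sigma^3}3-\frac{2\sigma\xi^2}\tau\Big).$$

This limit sends both points $(\sqrt\tau,\pm\sqrt6)$ to $(-2,0)$. Its Jacobian $-(2\xi/\tau)(\sigma^2+2\xi^2/\tau)$ is nonzero at both. By the implicit function theorem, $(-2,0)$ still has two preimages with $\xi>0$ for small $\epsilon>0$. □

**Proof of Theorem 2.2 ii) —** By Lemma 2.3, the formula

$$\varphi\circ Z_0=\frac1E-\frac{2E}\rho$$

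defines a real analytic function on $\mathbf R^3$. Let $\pi=(q\theta^2/2-\rho,\,-q\theta,\,q)$. Its scalar products with the derivatives of $g_\theta(s,\alpha,w)$ in $\theta,s,\alpha,w$ are $q\alpha-\rho=0$, $-\rho$, $0$ and $q$. Hence

$$\langle\pi,dZ_0\rangle=q\,dw+\rho\,d(E/\rho^2)=d(2E/\rho-1/E),$$

which means that $-\nabla\varphi\circ Z_0=\pi$.

Choose $\chi\in C^\infty(\mathbf R)$ with $\chi(c)=1/c$ for $c\ge1$, and define

$$H(p)=-p_3^2\,\chi\big(\tfrac12p_2^2p_3-p_1p_3^2\big).$$

At $p=\pi$ the argument of $\chi$ equals $\rho q^2\ge4$. So near $\pi$ we have $H=-\big(p_2^2/(2p_3)-p_1\big)^{-1}$, and

$$\nabla H(\pi)=-\rho^{-2}(1,\theta,\theta^2/2).$$

It follows that $X_{1-\tau}\circ Z_0=Z_0-\tau\nabla H(\pi)=Z_\tau$. Lemma 2.3 ends the proof. □

**Remark —** Write this example as $X_{1-\tau}=\mathrm{id}+\tau Y$. Doubling as in [9], take $H=\langle p',p''\rangle$ and $\varphi=\langle y'',Y(y')\rangle$ on $\mathbf R^3\times\mathbf R^3$. The characteristic map becomes

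$$\big(y'+\tau Y(y'),\ (I+\tau DY(y'))^{*}y''\big).$$

Thus the criterion fails in $\mathbf R^6$ for a quadratic form with constant coefficients. The same construction applies to the maps of [11]. For such forms we do not know the answer in dimensions 3, 4 and 5.

## 3 The Bolza Problem with a Convex Hamiltonian

In this section we also assume:

**A₃)** $H(t,x,\cdot)$ is convex.

Fix $t_0<T$. For absolutely continuous arcs $\gamma$ on $[t_0,T]$ define

$$J(\gamma)=\int_{t_0}^T\mathcal L(t,\gamma,\gamma')\,dt+\varphi(\gamma(T)),\qquad \mathcal L(t,x,v)=\sup_p\big(\langle p,v\rangle-H(t,x,p)\big).$$

Since $\mathcal L\ge-H(t,x,0)$, we have $J(\gamma)\in\,]-\infty,+\infty]$. Along solutions of (2), $\mathcal L=\langle p,x'\rangle-H$.

The Bolza problem is to minimize $\Phi(x,u)=\int_{t_0}^TL(t,x,u)\,dt+\varphi(x(T))$ subject to $x'=f(t,x,u)$, $u(t)\in U$ and $x(t_0)=x_0$. Statements about it use a further assumption.

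**A₄)** $U$ is a complete separable metric space, $f$ and $L$ are continuous, and $H=\max_{u\in U}(\langle p,f\rangle-L)$, the maximum being attained. For each pair $(x,u)$ of finite cost, $f(t,\cdot,u(t))$ and $L(t,\cdot,u(t))$ are Lipschitz on a ball of fixed radius about $x(t)$, with a constant integrable in $t$.

Under A₄), $J(x)\le\Phi(x,u)$ for every pair. Along a solution of (2), a measurable selection of maximizers gives a control with $x'=f(t,x,u)$ and $\Phi(x,u)=J(x)$.

**Definition 3.1** *An arc $\gamma$ starting at $x_0$ is a competitor at level $c$ if there are absolutely continuous arcs $\gamma_x$, defined for $x$ near $x_0$ and continuous in $x$ for the uniform norm, such that $\gamma_x(t_0)=x$, $\gamma_{x_0}=\gamma$, $J(\gamma)\le c$ and $\limsup_{x\to x_0}J(\gamma_x)\le c$.*

The state $x$ of a characteristic is a competitor at level $J(x)$: vary the initial state in (2). Under A₄), the trajectory of any pair of finite cost is a competitor at level $\Phi(x,u)$: keep the control and apply Gronwall's lemma.

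**Theorem 3.2 (Competitors Force Conjugate Points)** *Assume A₁)–A₃). Let $(\bar x,\bar p)$ be a characteristic with no conjugate point in $[t_0,T]$, and let $x_0=\bar x(t_0)$. Suppose that some arc $\gamma\ne\bar x$ starting at $x_0$ is a competitor at level $J(\bar x)$. Then every neighborhood of $x_0$ contains the state at time $t_0$ of a characteristic with a conjugate point in $[t_0,T]$.*

**Corollary 3.3** *Assume A₁)–A₃). Let $\Omega\subset\mathbf R^n$ be open, and suppose that no characteristic with $x(t_0)\in\Omega$ has a conjugate point in $[t_0,T]$. Then at most one characteristic passes through each $x_0\in\Omega$ at time $t_0$. If there is one and A₄) holds, its state is the unique globally optimal trajectory from $(t_0,x_0)$.*

**Proof —** If there were two, we could apply Theorem 3.2 with $\bar x$ one of larger or equal cost $J$. Under A₄), the theorem also excludes any pair $(\gamma,u)$ with $\gamma\ne\bar x$ and $\Phi(\gamma,u)\le J(\bar x)$. □

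Taking $\Omega=\mathbf R^n$ gives the Riccati criterion for convex Hamiltonians. The proof of Theorem 3.2 rests on two lemmas. The point of the first is that its bound depends only on $b-a$ and $r$.

**Lemma 3.4** *Let $G\in C^2(\mathbf R^n\times\mathbf R^m)$, and let $B$ be the closed ball of center $x_0$ and radius $r$. Suppose that $|G_\xi(x,\xi)|\ge1$ outside a compact subset of $B\times\mathbf R^m$. Let $a<b$, and let $d:\mathbf R^m\to\mathbf R$ and $\Gamma:B\times[0,1]\to\mathbf R^m$ be continuous, with*

*i) $d(\Gamma(x_0,0))<0<d(\Gamma(x_0,1))$;*

*ii) $\inf\{G(x_0,\xi)\mid d(\xi)=0\}>a$;*

*iii) $G(x,\Gamma(x,s))<b$ on $B\times[0,1]$, and $G(x,\Gamma(x,s))<a$ on $B\times\{0,1\}$.*

*Then at some point of $B\times\mathbf R^m$ we have $G_\xi=0$ and $|G_x|\le12(b-a)/r$, and $G_{\xi\xi}$ is not positive definite.*

**Proof —** Normalize $a=0$ and $b=1$. For $z\in\mathbf R^n$, $\lambda\in[1,2]$ and small $e\in\mathbf R^{n+m}$, put

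$$x(z)=x_0+\frac{rz}{\sqrt{1+|z|^2}},\qquad F_\lambda(z,\xi)=G(x(z),\xi)-\lambda|z|^2-\langle e,(z,\xi)\rangle .$$

If $|e|\le1/2$ and $|\nabla F_\lambda|\le1/4$, then $\xi$ is bounded, and hence so is $z$, uniformly in $\lambda$ and $e$. In particular $F_\lambda$ satisfies the Palais-Smale condition.

The set of $(\lambda,e)$ for which $F_\lambda$ has a degenerate critical point is closed. Its section at each $\lambda$ is null, by Sard's theorem for $C^1$ maps of $\mathbf R^{n+m}$ into itself. By Fubini's theorem we can fix an arbitrarily small $e$ such that $F_\lambda$ is a Morse function for almost every $\lambda$.

Let $K=\{|z|\le1\}\times[0,1]$, $h(z,s)=(z,\Gamma(x(z),s))$ and $\Sigma=\{0\}\times\{d=0\}$. We may assume that $\Sigma$ is compact: in the application below it is, and this is the only case we use.\* For small $e$ and all $\lambda\in[1,2]$,

$$F_\lambda<0\ \text{ on }h(\partial K),\qquad F_\lambda<1\ \text{ on }h(K),\qquad \inf_\Sigma F_\lambda>0 .$$

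The $n$-cycle $\zeta=h|_{\partial K}$ does not bound in the complement of $\Sigma$. Indeed, $(z,\xi)\mapsto(z,d(\xi))$ maps this complement into $\mathbf R^{n+1}\setminus\{0\}$. By i), its composition with $\zeta$ is linearly homotopic there to $(z,s)\mapsto(z,s-1/2)$, which has degree $\pm1$. Consequently

$$c(\lambda)=\inf\{c\ge0\mid\zeta\text{ bounds in }\{F_\lambda\le c\}\}$$

lies in $]0,1[$. It is nonincreasing, so $\int_1^2|c'|<1$. Choose $\lambda_0\in\,]1,2[$ such that $F_{\lambda_0}$ is a Morse function, $c'(\lambda_0)$ exists and $|c'(\lambda_0)|\le1$.

For $\lambda$ near $\lambda_0$, the critical points of $F_\lambda$ form finitely many nondegenerate $C^1$ branches $(z_j(\lambda),\xi_j(\lambda))$, each of constant index. Their critical values satisfy $v_j'=-|z_j|^2$.

We use a standard fact [5, Chapter I, §4]. Let a $C^2$ function $F$ satisfy the Palais-Smale condition and have finitely many critical points, all nondegenerate. If none at level $c$ has index $n+1$, then the homology of the pair $(\{F\le c+\eta\},\{F\le c-\eta\})$ vanishes in degree $n+1$ for small $\eta$. An $n$-cycle of the smaller set that bounds in the larger one then bounds in the smaller one.

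Hence, for each $\lambda$ near $\lambda_0$, we have $c(\lambda)=v_j(\lambda)$ for some branch of index $n+1$. One $j$ serves for a sequence $\lambda\to\lambda_0$, $\lambda\neq\lambda_0$, and so $|z_j(\lambda_0)|^2=-c'(\lambda_0)\le1$.

At this critical point, a negative subspace of dimension $n+1$ meets $\{0\}\times\mathbf R^m$ nontrivially. So $G_{\xi\xi}$ has a negative eigenvalue. Also $|G_\xi|\le|e|$. The singular values of $Dx(z)$ are at least $2^{-3/2}r$ for $|z|\le1$, whence $|G_x|\le2^{3/2}(4+|e|)/r$. Let $e\to0$ and take a limit point. □

\* *Lemma 3.4 is thus asserted and proved under the additional hypothesis that $\{d=0\}$ is compact.*

From now on take $t_0=0$. Given $R>0$ and $N\in\mathbf N$, let $t_k=kT/N$. For $|p|<R$ put

$$h_k(x,p)=\int_{t_k}^{t_{k+1}}H(t,x,p)\,dt+\frac{N^{-2}}{R^2-|p|^2}.$$

The discrete action is the function of $(x_0,\dots,x_N,p_1,\dots,p_N)$ given by

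$$\mathcal A=\sum_{k=0}^{N-1}\big(\langle p_{k+1},x_{k+1}-x_k\rangle-h_k(x_k,p_{k+1})\big)+\varphi(x_N).$$

The *nodes* of an arc are its values at the times $t_k$. For a finite sequence of vectors, $\|\cdot\|$ denotes the largest of their Euclidean norms. Second derivatives are written as quadratic forms.

**Lemma 3.5** *Let $(x,p)$ be a characteristic with no conjugate point in $[0,T]$. There are $c,C,\eta>0$ with the following property, for every $R>\max|p|+1$ and all sufficiently large $N$. For each $y=(0,y_1,\dots,y_N)$ there is $q=(q_1,\dots,q_N)$ with $\|q\|\le C\|y\|$ such that*

$$\mathcal A''(y,q)\ge c\|y\|^2$$

*at every point within distance $\eta$ of the nodes of $(x,p)$.*

**Proof —** Assume $\|y\|=1$. Let $H''(t)$ be the Hessian of $H$ in $(x,p)$ along the characteristic, and let $\mu>0$ be an integrable bound for its norm. Write $B_k$ and $m_k$ for the integrals of $H''$ and $\mu$ over $[t_k,t_{k+1}]$, and put $\bar m=\int_0^T\mu$. Then $\max m_k\to0$. With $w_k=y_{k+1}-y_k$, consider first

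$$\mathcal Q=\sum_k\big(2\langle q_{k+1},w_k\rangle-B_k(y_k,q_{k+1})\big)+\langle\varphi''(x(T))y_N,y_N\rangle .$$

Let $P$ be the solution of (3), which is symmetric. Put $P_k=P(t_k)$ and $M=1+\max\|P\|$. Define matrices $A_k$ by

$$B_k(v,P_{k+1}v+\zeta)=B_k(v,P_{k+1}v)+2\langle\zeta,A_kv\rangle+B_k(0,\zeta),$$

so that $\|A_k\|\le Mm_k$. Put $e_k=w_k-A_ky_k$. Since $y_0=0$, the discrete Gronwall inequality gives $\sum|e_k|\ge e^{-M\bar m}$.

Choose unit vectors $\nu_k$ with $\langle\nu_k,e_k\rangle=|e_k|$, and set

$$q_{k+1}=P_{k+1}y_k+Mw_k+\epsilon\nu_k,\qquad \epsilon=e^{-M\bar m}/(2\bar m).$$

Then $\|q\|\le C:=3M+\epsilon$. Equation (3) reads $\langle P'v,v\rangle+H''(v,Pv)=0$. Integrating it, we obtain

$$2\langle P_{k+1}y_k,w_k\rangle-B_k(y_k,P_{k+1}y_k)=\Delta_k-\langle P_{k+1}w_k,w_k\rangle+o(1)m_k ,$$

where $\Delta_k=\langle P_{k+1}y_{k+1},y_{k+1}\rangle-\langle P_ky_k,y_k\rangle$ and $o(1)$ is uniform in $k$ and $y$. So the $k$-th term of $\mathcal Q$ is at least

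$$\Delta_k+\big[(M-2M^2m_k)|w_k|^2-2M^2m_k|w_k|\big]+2\epsilon|e_k|-2\epsilon^2m_k-o(1)m_k .$$

Once $4Mm_k\le1$, the bracket is at least $-2M^3m_k^2$. The sum of the $\Delta_k$ cancels the terminal term of $\mathcal Q$. Therefore

$$\mathcal Q\ge2\epsilon e^{-M\bar m}-2\epsilon^2\bar m-o(1)=\epsilon e^{-M\bar m}-o(1).$$

Within distance $\eta\le1$ of the nodes, $|\mathcal A''(y,q)-\mathcal Q|\le\omega(\eta)+o(1)$. Here $\omega$ comes from the oscillation of the Hessians of $H$ and $\varphi$ near the characteristic. It does not depend on $R$, and it tends to $0$ with $\eta$ by A₁) and dominated convergence. Take $c=\epsilon e^{-M\bar m}/2$ and $\eta$ small. □

**Proof of Theorem 3.2 —** By A₃), $h_k(x,\cdot)$ has a positive definite Hessian. It tends to $+\infty$ as $|p|\to R$. So $\mathcal A$ has a unique, nondegenerate maximum in $(p_1,\dots,p_N)$. Denote its value by $G^0(x,\xi)$, where $x$ is the initial node and $\xi=(x_1,\dots,x_N)$.

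By the implicit function theorem, $G^0$ is $C^2$. Its first derivatives are those of $\mathcal A$ at the maximizer, and

$$(G^0)''(y)=\max_q\mathcal A''(y,q). \tag{4}$$

We shall choose $a$, $r$ and $b$ first, then $R$, and finally let $N\to\infty$.

*Step 1: a barrier.* Take $c,C,\eta$ from Lemma 3.5 for $(\bar x,\bar p)$. Fix $0<\delta<\|\gamma-\bar x\|_\infty$ with $(1+C)\delta\le\eta$. Put

$$\kappa=c\delta^2/4,\qquad a=J(\bar x)+\kappa,\qquad d(\xi)=\max_{k\ge1}|x_k-\bar x(t_k)|-\delta .$$

The set $\{d=0\}$ is compact.

Fix any $R>\max|\bar p|+1$. By (2), the terminal condition and dominated convergence, the value of $\mathcal A$ at the nodes of $(\bar x,\bar p)$ tends to $J(\bar x)$. For the same reasons, the sum of the norms of its derivatives there in $x_1,\dots,x_N,p_1,\dots,p_N$ tends to $0$. Taylor's formula in the direction $(y,q)$ of Lemma 3.5 now gives

$$\inf_{d(\xi)=0}G^0(x_0,\xi)\ge J(\bar x)+2\kappa-o(1). \tag{5}$$

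*Step 2: a connecting family.* Let $\gamma_x$ be as in Definition 3.1. For $s\in[0,1]$, let $\gamma_{x,s}$ follow $\gamma_x$ until time $sT$. From then on it follows the state of the solution of (2) through $(sT,\gamma_x(sT),\bar p(0))$. By A₂), this arc exists and is continuous in $(x,s)$ for the uniform norm. We have $\gamma_{x_0,0}=\bar x$ and $\gamma_{x,1}=\gamma_x$.

Choose a closed ball $B$ of center $x_0$ and radius $r$, inside the given neighborhood, such that

$$J(\gamma_{x,0}),\ J(\gamma_{x,1})\le J(\bar x)+\kappa/2\qquad\text{for }x\in B .$$

The costs $J(\gamma_{x,s})$ are bounded above on $B\times[0,1]$. Indeed, the part of the cost after time $sT$ is continuous in $(x,s)$, and the part before it is at most

$$J(\gamma_x)-\varphi(\gamma_x(T))+\int_0^T|H(t,\gamma_x,0)|\,dt .$$

Put $b=1+\max\{a,\sup J(\gamma_{x,s})\}$.

*Step 3: a discrete critical point.* By A₂), we can choose $R$ such that $R-2$ bounds $\bar p$, all arcs $\gamma_{x,s}$, and both components of every solution of (2) with

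$$x(0)\in B,\qquad|p(0)|\le12(b-a)/r . \tag{6}$$

Let $\Gamma(x,s)$ be the nodes of $\gamma_{x,s}$ at $t_1,\dots,t_N$. For $g=\gamma_{x,s}$ and $|p|<R$,

$$\langle p,g(t_{k+1})-g(t_k)\rangle-h_k(g(t_k),p)\le\int_{t_k}^{t_{k+1}}\big(\mathcal L(t,g,g')+\mu_R(t)|g(t)-g(t_k)|\big)dt .$$

The family $\gamma_{x,s}$ is compact, hence equicontinuous. So, uniformly in $(x,s)$,

$$G^0(x,\Gamma(x,s))\le J(\gamma_{x,s})+o(1). \tag{7}$$

For each $N$ choose a smooth nondecreasing function $W$, zero on $[0,R]$, such that for $\varrho\ge R+1$,

$$W'(\varrho)\ge1+\max\{|G^0_\xi(x,\xi)|\mid x\in B,\ \|\xi\|\le\varrho\}.$$

Put $G=G^0+\sum_{k\ge1}W(|x_k|)$. Differentiating in a node of largest norm shows that $|G_\xi|\ge1$ when $x\in B$ and $\|\xi\|\ge R+1$.

By (5), (7) and the choice of $\delta$, Lemma 3.4 applies for large $N$. Write $(x_0^N,\dots,x_N^N)$ for the point it provides, and $p_1^N,\dots,p_N^N$ for the corresponding maximizer of $\mathcal A$. Put $p_0^N=-G_x$. Then $(x_0^N,p_0^N)$ satisfies (6).

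*Step 4: passage to the limit.* We drop the superscript $N$. Whenever $|x_k|\le R$,

$$x_{k+1}-x_k=\partial_ph_k(x_k,p_{k+1}),\qquad p_{k+1}-p_k=-\partial_xh_k(x_k,p_{k+1}). \tag{8}$$

If $|x_N|\le R$, then also $p_N=-\nabla\varphi(x_N)$.

Let $j$ be the first index with $\max(|x_j|,|p_j|)>R-1$, and let $j=N$ if there is none. Take $k<j$. Since $|p_{k+1}|<R$, we have $|p_{k+1}-p_k|\le\int_{t_k}^{t_{k+1}}\mu_R$. For large $N$ this gives $|p_{k+1}|\le R-1/2$, and then

$$|x_{k+1}-x_k|\le\int_{t_k}^{t_{k+1}}\mu_R+O(N^{-2}).$$

So the polygonal interpolations of $(x_k,p_k)$, stopped at $t_j$, are equicontinuous. Along a subsequence they converge uniformly, and $t_j\to t^*$. By (8) and dominated convergence, the limit $(x,p)$ solves (2) on $[0,t^*]$. It satisfies (6), so both components are bounded by $R-2$. Hence, for large $N$ in the subsequence, no node exceeds $R-1$.

Thus $t^*=T$, and $(x,p)$ is a characteristic with $x(0)\in B$. If it had no conjugate point in $[0,T]$, Lemma 3.5 and (4) would make $G_{\xi\xi}$ positive definite at our points for large $N$. This contradicts their choice. □

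## 4 The Value Function and the Limits of the Convex Case

Let $V$ be the value function of the Bolza problem, with values in $[-\infty,+\infty]$.

**Theorem 4.1 (Smoothness without an Existence Assumption)** *Assume A₁)–A₄), and that no characteristic has a conjugate point in $[t_0,T]$. Then for each $t\in[t_0,T]$, the map $X_t$ is a $C^1$ diffeomorphism onto an open set $\mathcal D_t$. From each point of $\mathcal D_t$ there is exactly one optimal trajectory. Moreover $V(t,\cdot)\in C^2(\mathcal D_t)$ and $-V_x(t,X_t(y))=\Pi_t(y)$.*

**Proof —** Corollary 3.3 gives injectivity and optimality. Hence

$$V(t,X_t(y))=\varphi(y)+\int_t^T\big(\langle\Pi_s,X_s'\rangle-H(s,X_s,\Pi_s)\big)ds .$$

By (2), the gradient in $y$ of the integrand is $\frac d{ds}(DX_s^*\Pi_s)$. So the gradient of the right-hand side is $-DX_t^*\Pi_t$. Therefore $V_x(t,\cdot)=-\Pi_t\circ X_t^{-1}$, which is $C^1$. □

**Remark —** The hypotheses of [4, Theorem 4.3] imply A₁)–A₄). They also provide an optimal trajectory from every point, so $\mathcal D_t=\mathbf R^n$ by the maximum principle. As $H$ and $H_p$ are continuous there, the formula above shows that $V$ is $C^1$ in $(t,x)$. That theorem is therefore true, with Corollary 3.3 taking the place of [4, Corollary 2.5].

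Four planar examples mark the limits of these results.

**Example (Characteristics need not cover the space) —** Take $b=0$ in the proof of Theorem 2.1. The resulting convex Hamiltonian comes from $f=(a(t)u,0)$ and $L=a(t)u^2/2$, and it has no conjugate points. We have

$$V(0,x)=\tfrac12x_1^2+\inf_{y_1}\big(e^{y_1}-y_1(x_1+x_2^4)\big).$$

So $\mathcal D_0=\{x_1+x_2^4>0\}$, and $V(0,\cdot)=-\infty$ outside its closure. In particular $X_0$ is not proper, and Theorem 4.1 cannot be obtained from Hadamard's theorem.

**Example (The neighborhood is needed) —** Let $T=1$, $H=|p|^2/2$ and $\varphi=g-|y|^2/2$, where

$$g(y)=(y_1^2-1)^2+(y_1^2y_2-y_1-1)^2 .$$

This well-known polynomial has only two critical points, $(1,2)$ and $(-1,0)$, and both are nondegenerate global minima. Since $X_t=ty+(1-t)\nabla g$, exactly two characteristics pass through the origin at time $0$. Neither has a conjugate point. Thus $\Omega$ cannot be replaced by a single point in Corollary 3.3.

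**Example (The terminal condition must be a gradient) —** Corollary 2.5 of [4] allows any locally Lipschitz condition $p(T)=\psi(x(T))$, with $P(T)=D\psi$ when $\psi$ is smooth. In the proof of Theorem 2.1, take $Q=\operatorname{diag}(a,b)\ge0$ and $\psi=(-\partial_1\varphi,\partial_2\varphi)$. The maps $X_t$ are unchanged. So the criterion fails for this convex, complete Hamiltonian.

**Example (Backward completeness is not enough) —** Let $T=2$. Let $a,b\ge0$ be smooth functions of integral $1$, supported in $]1,2[$ and $]0,1[$ respectively. The Hamiltonian

$$H=-a(t)\,p_1e^{-x_1-x_2^2}+\tfrac12b(t)p_2^2$$

is convex in $p$. On $[1,2]$, the coordinate $x_2$ is constant, $(e^{x_1+x_2^2})'=-a$, and the costate equation is linear. It follows that every solution of (2) extends backward to time $0$. Also, $X_1$ does not depend on $\varphi$ and is a diffeomorphism of $\mathbf R^2$ onto $\mathcal D=\{x_1+x_2^2>0\}$.

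Choose a smooth $k$ with $k=0$ on $[0,\infty[$ and $k(-1)=2$. Then $S=-|x_2|k(x_1)$ is smooth on $\mathcal D$. For $\varphi=S\circ X_1$ we get $p(1)=-\nabla S(x(1))$, because $H$ is linear in $p$ on $[1,2]$. For $t\le1$, therefore,

$$X_t\circ X_1^{-1}(x)=\Big(x_1,\ x_2-\operatorname{sign}(x_2)\,k(x_1)\int_t^1b\Big).$$

This map has Jacobian $1$, so there are no conjugate points. At $t=0$ it sends both points $(-1,\pm2)$ of $\mathcal D$ to $(-1,0)$.
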